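\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\dky}{d_{\rm KY}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Memory capacity, controllability, and chaos in nonlinear recurrent networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory capacity of a linear recurrent network with independent inputs is the rank of its controllability matrix. We prove a nonlinear version of this identity that also covers chaotic networks. Memory is measured by Jaeger's sum of coefficients of determination, for readouts that use the state to sharpen a blurred record of the input, and is averaged over the scale of the blur. For linear networks this gives back the classical capacity and memory curve. For every analytic contractive network the capacity is the rank of the nonlinear controllability matrix, regardless of the input amplitude. For $\tanh$ networks with $N$ neurons, arbitrary gain, and weights outside an explicit algebraic set, the capacity is $N$ minus the Kaplan--Yorke dimension whenever the top Lyapunov exponent is not zero. These formulas are exact at finite network size.
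\end{abstract}

\section{Introduction}

{\bfi Memory capacity} is the measure proposed by Jaeger \cite{Jaeger} for how much of its past input a recurrent network holds in its present state. Each past value of an independent input is regressed on the state, and the coefficients of determination are added up. The total is at most the number $N$ of neurons. Gonon, Grigoryeva, and Ortega \cite{GGO} extended this bound to dependent inputs. They also proved, under a mild spectral hypothesis, that for linear networks with white noise inputs the total is the rank of Kalman's controllability matrix. Their paper ends by proposing to look for a link between memory and controllability in nonlinear networks.

There are two obstacles to such a link. First, with linear readouts the capacity of a nonlinear network is not a structural quantity. Ballarin, Grigoryeva, and Ortega \cite{BGO} exhibit networks whose capacity moves from $N$ to $1$ when the input is rescaled, and they ask for a notion without this defect. Second, a nonlinear network can be chaotic, in which case its state is not a function of its input. Memory near and beyond the onset of chaos has been studied by simulations and by mean-field theory for large random networks \cite{BN,TA,SGH,Takasu}. There are also Hilbert space identities that distribute the rank of the state covariance matrix among tasks \cite{Dambre,Polloreno}, but they do not evaluate the share that goes to memory. We know of no earlier exact formula for the memory of a finite nonlinear network in terms of its dynamics.

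We remove the first obstacle by changing the reference point of the regression. The readout receives a record of the input blurred at scale $\eps$, and we measure which fraction of the remaining uncertainty about each past input can be removed by looking at the state. Adding over lags and averaging over small scales gives the {\bfi intrinsic memory capacity} $\MC^*$. Our two main results are instances of the formula
\begin{equation}
\label{main}
\MC^*=r-\dky ,
\end{equation}
where $r$ is the rank of the nonlinear controllability matrix and $\dky$ is the Kaplan--Yorke dimension \cite{KY}, computed from the Lyapunov exponents of the driven network. First, {\it every analytic contractive network has capacity $r$}. Here $\dky=0$, and for linear networks we recover the value found in \cite{GGO}. Second, {\it a generic $\tanh$ network, stable or chaotic, has capacity $N-\dky$} unless its top exponent vanishes. In that critical case we only obtain bounds.

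Several ingredients come from other fields. Small-noise limits of estimation errors go back to Wu and Verd\'u \cite{WV}, and we use the relation between mutual information and mean square error of Guo, Shamai, and Verd\'u \cite{GSV}. The relevance of the variational equation to memory was noted in \cite{IY}. The covering argument that bounds dimensions by $\dky$ is due to Douady and Oesterl\'e \cite{DO} and Ledrappier \cite{L}. The closest precedent for the chaotic case is the dimension formula of Ledrappier and Young \cite{LY}, for random diffeomorphisms of compact manifolds whose action on tangent subspaces has a density. We adapt their transversality idea and give a direct proof. What we add is the identification of memory with a codimension, and the proof that a single scalar input provides the required randomness in $\tanh$ networks of any size. For recurrent networks, $\dky$ has been used as a numerical estimate of attractor dimension, for example in \cite{EWA}.

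The material is arranged as follows.
\begin{itemize}
\item Section \ref{setup} describes the networks, their stationary regimes, and the two terms on the right of \eqref{main}.
\item Section \ref{capacity} defines $\MC^*$ and expresses it as a growth rate of mutual information (Proposition \ref{immse}).
\item Section \ref{results} states the results. Theorem \ref{bounds} gives general bounds that settle the stable case. Theorems \ref{chaos} and \ref{tanh} treat chaotic networks. Proposition \ref{torus} shows that \eqref{main} can fail in the absence of our hypotheses.
\item Section \ref{conclusions} lists what remains open. The proofs are collected in Section \ref{appendices}.
\end{itemize}

\section{Recurrent networks and their stationary regimes}
\label{setup}

We consider networks given by a state equation
\begin{equation}
\label{state}
X_t=F(X_{t-1},Z_t),\qquad t\in\mathbb{Z}.
\end{equation}
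The following assumptions are in force throughout. The set $D\subset\R$ is a compact interval and $D_N\subset\R^N$ is compact. The {\bfi state map} $F:D_N\times D\to D_N$ is real-analytic on a neighborhood of its domain. The inputs $\bZ=(Z_t)_{t\in\mathbb{Z}}$ are independent, with a common density on $D$ that is bounded and bounded away from zero. Stable linear networks, echo state networks with $\tanh$ activation, and the usual gated architectures all have state maps of this kind.

\paragraph{Stationary regimes.} A {\bfi regime} is a stationary ergodic process $(X_t,Z_t)_{t\in\mathbb{Z}}$ that solves \eqref{state} and in which $(Z_s)_{s>t}$ is independent of $(X_s,Z_s)_{s\le t}$ for all $t$. Regimes correspond to the ergodic invariant laws of the Markov chain \eqref{state}, and hence always exist \cite{Kifer}. We fix one, and write $\pi$ for the law of $X_0$ and $K$ for its support. Note that $F(K\times D)\subset K$.

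The network has the {\bfi echo state property} if every left-infinite input $z\in D^{\mathbb{Z}_-}$ admits exactly one solution in $D_N^{\mathbb{Z}_-}$. We then denote the state at time zero by $\Phi^\infty(z)$, and the regime is unique. This holds in particular for {\bfi contractive} networks, by which we mean that $D_N$ is convex and $\max\|\partial_xF\|<1$.

\paragraph{Controllability.} Let $\Phi^n_x(z)$ be the state reached from $x$ after reading $z=(z_1,\dots,z_n)\in D^n$, and set
\[
R_n(x,z):=\partial_z\Phi^n_x(z)\in\mathbb{M}_{N,n},\qquad J_n(x,z):=\partial_x\Phi^n_x(z)\in\mathbb{M}_{N}.
\]
We call $R_n$ the {\bfi controllability matrix}. For $F(x,z)=Ax+\bC z$ it is Kalman's matrix $(A^{n-1}\bC|\cdots|A\bC|\bC)$. When $\bZ$ appears as an argument of these maps it stands for $(Z_1,\dots,Z_n)$.

\begin{definition}
The {\bfi controllability rank} of the regime is
\[
r:=\max\{{\rm rank}\,R_n(x,z)\mid n\ge1,\ x\in K,\ z\in D^n\}.
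\]
The network is {\bfi controllable} if there is an $m$ such that, for every $x\in D_N$, the matrix $R_m(x,z)$ has rank $N$ for some $z\in D^m$.
\end{definition}

In control theory the last condition is a form of forward accessibility \cite{JS}. It implies that $r=N$.

\paragraph{The Kaplan--Yorke dimension.} Let $\sigma_1\ge\dots\ge\sigma_N$ denote singular values. By the subadditive ergodic theorem, the {\bfi Lyapunov exponents}
\[
\lambda_i:=\lim_{n\to\infty}\frac1n\log\sigma_i\big(J_n(X_0,\bZ)\big)\in[-\infty,\infty)
\]
exist almost surely and are deterministic. Let $\varphi$ be the piecewise linear function on $[0,N]$ with $\varphi(0)=0$ and slope $\lambda_i$ on $[i-1,i]$. The {\bfi Kaplan--Yorke dimension} is $\dky:=\max\{d\in[0,N]\mid\varphi(d)\ge0\}$. It is zero when $\lambda_1<0$. If $\dky<N$ and $k=\lfloor\dky\rfloor$, then
\begin{equation}
\label{kyformula}
\dky=k+\frac{\lambda_1+\dots+\lambda_k}{|\lambda_{k+1}|}.
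\end{equation}

\section{The intrinsic memory capacity}
\label{capacity}

Let $(W_t)_{t\in\mathbb{Z}}$ be independent standard normal variables, independent of the regime. The {\bfi record of the input at resolution $\eps$} is the sequence $\bY^\eps$ with entries $Y^\eps_t:=Z_t+\eps W_t$. The network itself receives the exact input and is noiseless.

\begin{definition}
For $\tau\le0$, the {\bfi $\tau$-lag memory capacity at resolution $\eps$} and the corresponding total capacity are
\[
\MC_\tau(\eps):=1-\frac{\E\,\Var(Z_\tau\mid X_0,\bY^\eps)}{\E\,\Var(Z_\tau\mid\bY^\eps)}\in[0,1],\qquad \MC(\eps):=\sum_{\tau\le0}\MC_\tau(\eps).
\]
The {\bfi intrinsic memory capacity} is
\[
\MC^*:=\lim_{\eps\to0}\frac1{\log(1/\eps)}\int_\eps^1\MC(s)\,\frac{ds}s ,
\]
when the limit exists. The lower and upper limits are denoted by $\MC^*_-$ and $\MC^*_+$.
\end{definition}

Without the record, that is, for $\eps=\infty$, this is Jaeger's definition with unrestricted readouts. For a linear network with Gaussian white noise input, the same formula gives Jaeger's coefficient for every $\eps$. The reason is that, given the record, the input is again Gaussian white noise up to a known shift. Corollary \ref{stable} gives the corresponding statement for our inputs. The capacities depend on $X_0$ only through the $\sigma$-algebra that it generates, so they are invariant under all injective measurable system morphisms. For linear readouts and linear morphisms this is \cite[Lemma 3.3]{GGO}.

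The next identity converts the sum over lags into a single mutual information. We write
\[
v(\eps):=\E\,\Var(Z_0\mid Y_0^\eps),\qquad \mathcal{I}(\eps):=I(X_0;\bY^\eps).
\]

\begin{proposition}
\label{immse}
We have $v(\eps)/\eps^2\to1$ as $\eps\to0$, and
\[
\mathcal{I}(\eps)=\int_\eps^\infty\frac{v(s)}{s^2}\,\MC(s)\,\frac{ds}s .
\]
In particular, if $\mathcal{I}(\eps)$ is finite for all $\eps>0$, then $\MC^*_-$ and $\MC^*_+$ are the lower and upper limits of $\mathcal{I}(\eps)/\log(1/\eps)$.
\end{proposition}

\section{The memory capacity of nonlinear networks}
\label{results}

\subsection{The stable case}

\begin{theorem}
\label{bounds}
Suppose that the network has the echo state property or is controllable. Then
\[
r-\dky\le\MC^*_-\le\MC^*_+\le r .
\]
In particular, if $\lambda_1<0$, then $\MC^*$ exists and equals the controllability rank $r$.
\end{theorem}

The case $r<N$ corresponds to the singular case of \cite{GGO}, which is treated there by restricting the network to its controllable subspace. A nonlinear network has no such subspace in general, and one must exclude that information about the remote past survives in the fine structure of $K$. For contractive networks we can also identify the memory curve.

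\begin{corollary}
\label{stable}
Suppose that the network is contractive.
\begin{description}
\item[(i)] We have $\MC^*=r$. This value is the same for all inputs that satisfy our assumptions on $D$ or on any subinterval of $D$.
\item[(ii)] Let $\br_\tau:=\partial\Phi^\infty/\partial z_\tau$, evaluated at $(Z_t)_{t\le0}$. Let $\Gamma:=\sum_{\tau\le0}\br_\tau\br_\tau^\top$ be the controllability Gramian along the trajectory, and let $\Gamma^+$ be its pseudoinverse. Then
\[
\lim_{\eps\to0}\frac1{\log(1/\eps)}\int_\eps^1\sum_{\tau\le0}\Big|\MC_\tau(s)-\E\big[\br_\tau^\top\Gamma^+\br_\tau\big]\Big|\,\frac{ds}s=0 .
\]
\end{description}
\end{corollary}

For a linear network $\br_\tau=A^{|\tau|}\bC$, and $\Gamma$ is the state covariance matrix divided by $\Var(Z_0)$. The limit curve is then exactly the classical one. Part {\bf (i)} provides the independence of the input scale asked for in \cite{BGO}.

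\subsection{The chaotic case}

When $\lambda_1>0$, the lower bound in Theorem \ref{bounds} is the true value provided that the input controls the Jacobian as well as the state.

\begin{definition}
The network is {\bfi strongly controllable} if the following two conditions hold.
\begin{description}
\item[(i)] Every map $F(\cdot,z)$ is injective on $D_N$ and has an invertible Jacobian there.
\item[(ii)] There is an $m$ such that, for every $x\in D_N$, the map $z\mapsto(\Phi^m_x(z),J_m(x,z))$ has rank $N+N^2$ at some $z\in D^m$.
\end{description}
\end{definition}

\begin{theorem}
\label{chaos}
If the network is strongly controllable and $\lambda_1\ne0$, then $\MC^*=N-\dky$.
\end{theorem}

The other exponents are allowed to vanish. Strong controllability asks one scalar input to move $N+N^2$ coordinates independently. The standard architecture nevertheless satisfies it.

\begin{theorem}
\label{tanh}
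Let $F(x,z)=\tanh(Ax+\bC z+\zeta)$ on $D_N=[-1,1]^N$, with $\bC=(c_1,\dots,c_N)^\top$ and any $\zeta\in\R^N$. Suppose that:
\begin{description}
\item[(i)] The numbers $|c_1|,\dots,|c_N|$ are non-zero and distinct.
\item[(ii)] The matrix $A$ is invertible, and there is no zero entry in $A^{-1}\bC$, in the first row of $A$, or in the first column of $A^{-1}$.
\end{description}
Then the network is strongly controllable. Consequently, in every regime with $\lambda_1\ne0$,
\[
\MC^*=N-\dky .
\]
\end{theorem}

These conditions hold almost surely when $(A,\bC)$ is drawn from a distribution with a density, and they do not restrict the norm of $A$. The capacity is therefore $N$ in every stable regime and at most $N-1$ in every chaotic one. By \eqref{kyformula}, chaos takes away the expanding directions together with enough weakly contracting ones to balance the expansion. Some memory survives exactly when $\lambda_1+\dots+\lambda_N<0$.

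Chaotic regimes do occur for open sets of weights. The planar map $\rho e^{i\theta}\mapsto e^{2i\theta}$ sends the annulus $1/2\le\rho\le3/2$ into its interior and doubles $d\theta$. By \cite{HSW}, it can be approximated there in $C^1$ by a map $y\mapsto B_1\tanh(B_2y+\zeta)$. The network with $A=B_2B_1$ and $\bC=0$ then has a trapping region with a strictly invariant field of expanded cones. Both persist under small changes of the weights.

The capacity also has an interpretation that involves neither a record nor an average over scales. Let $[x]_\eps:=\lfloor x/\eps\rfloor\in\mathbb{Z}^N$ denote rounding to precision $\eps$.

\begin{corollary}
\label{bits}
Under the hypotheses of Theorem \ref{chaos}, or those of Theorem \ref{bounds} with $\lambda_1<0$,
\[
I([X_0]_\eps;\bZ)=\big(r-\dky+o(1)\big)\log(1/\eps).
\]
\end{corollary}

In other words, reading $b$ bits from each neuron reveals $(r-\dky)b+o(b)$ bits about the input.

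\subsection{A network of rank one with infinite capacity}

The upper bound in Theorem \ref{bounds} is not a formal consequence of the rank, even when all the exponents are negative.

\begin{proposition}
\label{torus}
Let the inputs be uniform on $[0,1]$. For every $\eta>0$ there is an analytic network with $N=4$ and a regime with $r=1$ and $\lambda_1<0$ such that
\[
\E\,\Var(Z_\tau\mid X_0)<\eta\quad\mbox{for all }\tau\le0 .
\]
If $\eta<v(1/2)$, then $\MC(\eps)=\infty$ for all $\eps\ge1/2$, and hence $\MC^*=\infty$.
\end{proposition}

\section{Conclusions}
\label{conclusions}

The identity between memory capacity and controllability rank extends to nonlinear networks once memory is measured in a way that does not depend on state coordinates or on a preferred scale. In stable networks that are controllable or have the echo state property, it holds unchanged. In generic chaotic $\tanh$ networks, the Kaplan--Yorke dimension has to be subtracted.

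Three questions remain open. We have not determined the capacity at $\lambda_1=0$. We do not know whether $\MC(\eps)$ converges without averaging over scales. Finally, our inputs are independent, so there is nothing to forecast. A version of \eqref{main} for dependent inputs would have to include the forecasting capacity of \cite{GGO}.

\section{Appendices}
\label{appendices}

We write $H$ for Shannon entropy, $h$ for differential entropy, and $\ell:=\log(1/\eps)$. Constants $C$ may change from line to line and never depend on $\eps\in(0,1]$. We abbreviate $\bY^\eps$ to $\bY$ and let $\widehat Y_t$ be the point of $D$ nearest to $Y_t$, so that $|\widehat Y_t-Z_t|\le\eps|W_t|$. An integer vector with bounded first moment has bounded entropy. Hence, for a random vector $\xi\in\R^N$, a random element $\Theta$, and a measurable map $f$,
\begin{equation}
\label{near}
\E|\xi-f(\Theta)|\le a\delta\quad\Longrightarrow\quad H([\xi]_\delta\mid\Theta)\le C(a,N).
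\end{equation}

\subsection{Proof of Proposition \ref{immse}}

Let $p$ be the input density and $\phi$ the standard normal one. Then
\[
\E\big|\E[W_0\mid Y_0]\big|\le\int|w|\phi(w)\,\|p(\cdot-\eps w)-p\|_{L^1}\,dw\longrightarrow0 .
\]
Since $\E[W_0\mid Y_0]$ is bounded in $L^4$, it tends to zero in $L^2$. Thus $v(\eps)/\eps^2=\E\,\Var(W_0\mid Y_0)\to1$.

The theorem of \cite{GSV}, written in terms of the noise level, states that
\[
I(\xi;\xi+\eps W)=\int_\eps^\infty\E\big|\xi-\E[\xi\mid\xi+sW]\big|^2\,\frac{ds}{s^3}
\]
for every square-integrable random vector $\xi$ and independent standard normal vector $W$. Apply it to $\xi=Z_{[-n,0]}$, once unconditionally and once conditionally on $X_0$, and subtract. Since $X_0$ and $Y_{[-n,0]}$ are conditionally independent given $\xi$, we obtain
\[
I(X_0;Y^\eps_{[-n,0]})=\int_\eps^\infty\sum_{\tau=-n}^0\Big(v(s)-\E\,\Var(Z_\tau\mid X_0,Y^s_{[-n,0]})\Big)\frac{ds}{s^3}.
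\]
The variables $Y_t$, $t>0$, are independent of everything involved here. By martingale convergence, each summand, which is non-negative, therefore increases to $v(s)\MC_\tau(s)$. The left side increases to $\mathcal{I}(\eps)$, and monotone convergence gives the formula. The last assertion follows because $v$ is positive and non-decreasing and $v(s)/s^2\to1$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{bounds}}

We need three lemmas. The first is an analytic counterpart of the minorization that Mokkadem \cite{Mokkadem} obtained for polynomial recursions; see also \cite{BFS}.

\begin{lemma}
\label{erasure}
Suppose that the echo state property holds. There are $m\ge1$, $\alpha\in(0,1)$, and a probability measure $\nu$ such that, for every $x\in K$, the matrix $R_m(x,\cdot)$ attains rank $r$ and the law of $\Phi^m_x(\bZ)$ is at least $\alpha\nu$.
\end{lemma}

\noindent{\bf Proof.} The diameter of $\{\Phi^n_x(z)\mid x\in D_N\}$ tends to zero uniformly in $z\in D^n$. Otherwise a diagonal subsequence would produce two different solutions for one left-infinite input. Hence $\Phi^\infty$ is continuous and $K$ is its image. Moreover, for a fixed $y\in K$, every point of $K$ has the form $\lim_n\Phi^n_y(z^{(n)})$ with $z^{(n)}\in D^n$. If $r=0$, each $\Phi^n_y$ is constant, so $K$ is a point and there is nothing to prove.

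Let $r\ge1$. Choose $x_0\in K$ and an interior point of some $D^k$ at which $R_k(x_0,\cdot)$ has rank $r$. Split the input coordinates as $(u,u')$, with $u\in\R^r$, and choose a coordinate projection $P:\R^N\to\R^r$, so that $\partial_uP\Phi^k_{x_0}$ is invertible at that point. The implicit function theorem gives an open neighborhood $U$ of $x_0$, balls $B'$ and $B$, and an analytic map $u(x,u',b)$ on $U\times B'\times B$ such that $(u,u')\in D^k$ and
\[
P\Psi(x,u',b)=b,\qquad\mbox{where }\ \Psi(x,u',b):=\Phi^k_x\big(u(x,u',b),u'\big).
\]
We may assume that $|\det\partial_bu|$ is bounded away from zero. By the first paragraph, there is an open box $Q$ in some $D^j$ with $\Phi^j_x(w)\in U$ for all $x\in D_N$ and $w\in Q$. With $m:=j+k$, this already proves the statement about the rank.

Consider the map $(z,w,u',b)\mapsto\Psi(\Phi^{n+j}_y(z,w),u',b)$ on the convex set $D^n\times Q\times B'\times B$. It factors through $\Phi_y^{n+m}$, so its rank is at most $r$. Its $b$-derivatives span an $r$-dimensional space on which $P$ is injective. Its other partial derivatives lie in that space and are annihilated by $P$, so they vanish. The map is thus a function $\psi_n(b)$ of $b$ alone.

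Passing to the limit, $\Psi(\Phi^j_x(w),u',b)=\lim_n\psi_n(b)=:\psi(b)$ for all $x\in K$, $w\in Q$, and $u'\in B'$. Now change variables from $u$ to $b$ and use the lower bound on the input density. This gives the minorization, with $\nu$ the image under $\psi$ of the uniform law on $B$. \quad$\blacksquare$

\medskip

If $r=0$, then $X_0$ is constant and the theorem is trivial. We assume from now on that $r\ge1$. Under either hypothesis of the theorem we have an $m$ such that $R_m(x,\cdot)$ attains rank $r$ for all $x\in K$.

\begin{lemma}
\label{window}
For every $n\ge m$ there is a constant $C_n$ with the following property. For each $x\in K$, the vector $\xi:=\Phi^n_x(\bZ)$ and a suitable coordinate projection $P:\R^N\to\R^r$ satisfy
\[
h(P\xi\mid\bY)\ge-r\ell-C_n,\qquad I(\xi;\bY)\le r\ell+C_n,\qquad H([\xi]_\eps)\ge r\ell-C_n .
\]
\end{lemma}

\noindent{\bf Proof.} Since $K$ is invariant, the last $m$ columns of $R_n(x,\cdot)$ attain rank $r$. Cover $K$ by finitely many closed balls $O$ such that $\Phi^n$ is analytic near $O\times D^n$ and, for all $x\in O$, a fixed $r\times r$ minor $g(x,z)=\det\partial_uP\Phi^n_x(u,u')$ does not vanish identically in $z=(u,u')$. We use two bounds that are uniform in $x\in O$.

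First, $\E\log|g(x,\bZ)|\ge-C$. Indeed, near any point of $O\times D^n$ and after a linear change of $z$, the Weierstrass preparation theorem writes $g$ as a non-vanishing function times a monic polynomial in one coordinate of $z$. For a monic polynomial $q$, the integral over $\R$ of the negative part of $\log|q|$ is at most $2\deg q$. The bound follows by compactness and the boundedness of the input density.

Second, the fibers of a relatively compact subanalytic set under a projection have a bounded number of connected components \cite[Theorem 3.14]{BM}. So there is an $M$ such that each set
\[
S_{x,b}:=\{z\in{\rm int}\,D^n\mid g(x,z)\ne0,\ P\Phi^n_x(z)=b\},
\]
and each of its slices with $u'$ fixed, has at most $M$ components. The slices are discrete, and hence have at most $M$ points.

Write $(Z_1,\dots,Z_n)=(U,U')$ according to the splitting. The change of variables formula for a map that is at most $M$-to-one gives
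\[
h(P\xi\mid\bY)\ge h(P\xi\mid\bY,U')\ge h(U\mid\bY,U')+\E\log|g(x,\bZ)|-\log M .
\]
Here $h(U\mid\bY,U')=r\,h(Z_0\mid Y_0)$, and $h(Z_0\mid Y_0)=h(Z_0)+h(\eps W_0)-h(Y_0)\ge-\ell-C$. This proves the first inequality.

Where $g\ne0$, the differentials of $\Phi^n_x$ and $P\Phi^n_x$ have the same kernel, because the former has rank at most $r$. Thus $\Phi^n_x$ is constant on each component of the manifold $S_{x,b}$. Given $P\xi$, the vector $\xi$ therefore takes at most $M$ values almost surely, and
\[
I(\xi;\bY)\le h(P\xi)-h(P\xi\mid\bY)+\log M .
\]
Since $P\xi$ is bounded, the second inequality follows. Finally, the first inequality with $\eps=1$ gives $h(P\xi)\ge-C_n$, and $H([\xi]_\eps)\ge H([P\xi]_\eps)\ge h(P\xi)+r\ell$. \quad$\blacksquare$

\begin{lemma}
\label{cover}
The entropy $G(\eps):=H([X_0]_\eps\mid\bY^\eps)$ satisfies $\limsup_{\eps\to0}G(\eps)/\ell\le\dky$.
\end{lemma}

\noindent{\bf Proof.} Fix $a>0$ and $n\ge1$, and put $\Lambda(J):=\sum_i\log^+(e^{an}\sigma_i(J))$. This is a Lipschitz function of $J$. Given $\delta$, let $\delta':=e^{-an}\delta$. Select one point of $D_N$ in each $\delta$-cube that meets $D_N$, let $\widehat X$ be the point selected in the cube of $X_0$, and set $\widehat J:=J_n(\widehat X,\widehat\bY)$. For small $\delta$, Taylor's formula gives
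\[
\E\big|X_n-\Phi^n_{\widehat X}(\widehat\bY)-\widehat J(X_0-\widehat X)\big|\le C_n(\delta^2+\eps),\qquad
\E\big\|\widehat J-J_n(X_0,\bZ)\big\|\le C_n(\delta+\eps).
\]
Hence there is a $\delta_0=\delta_0(a,n)<1$ such that, whenever $\eps/\delta_0\le\delta\le\delta_0$, the first expectation is at most $\delta'$ and $\E\Lambda(\widehat J)\le\E\Lambda(J_n(X_0,\bZ))+1$.

Given $[X_0]_\delta$ and $\bY$, the vector $\widehat J(X_0-\widehat X)$ lies in a known ellipsoid with semiaxes $\sqrt N\delta\,\sigma_i(\widehat J)$. This ellipsoid meets at most $C(N)e^{\Lambda(\widehat J)}$ cubes of side $\delta'$. Once the cube is specified, \eqref{near} bounds the remaining entropy of $[X_n]_{\delta'}$ by a constant that depends only on $N$. By stationarity,
\[
H([X_0]_{\delta'}\mid\bY)=H([X_n]_{\delta'}\mid\bY)\le H([X_0]_\delta\mid\bY)+\E\Lambda(J_n(X_0,\bZ))+C(N).
\]
Start at $\delta=\delta_0$ and iterate until $\delta<\eps/\delta_0$, which takes at most $\ell/(an)+1$ steps. The initial entropy and the cost of the final refinement to scale $\eps$ are bounded independently of $\eps$. Therefore
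\[
\limsup_{\eps\to0}\frac{G(\eps)}\ell\le\frac{\E\Lambda(J_n(X_0,\bZ))+C(N)}{an}\ \longrightarrow\ \sum_{i=1}^N\Big(1+\frac{\lambda_i}a\Big)_+\qquad(n\to\infty),
\]
by bounded convergence. For $a=|\lambda_{k+1}|$, with $k$ as in \eqref{kyformula}, the sum equals $\dky$. If $\dky=N$ or $\lambda_{k+1}=-\infty$, let $a\to\infty$ instead. \quad$\blacksquare$

\paragraph{The lower bound.} Lemma \ref{window}, applied conditionally on $X_{-m}$, gives $H([X_0]_\eps)\ge r\ell-C$. Together with Lemma \ref{cover},
\begin{equation}
\label{lower}
\mathcal{I}(\eps)\ge I([X_0]_\eps;\bY)=H([X_0]_\eps)-G(\eps)\ge(r-\dky-o(1))\,\ell .
\end{equation}

\paragraph{The upper bound for controllable networks.} Here $r=N$, and Lemma \ref{window} gives $h(X_0\mid\bY,X_{-m})\ge-N\ell-C$. Since $X_0$ is bounded, all the differential entropies below are finite. The state $X_0$ is at mean distance $O(\eps)$ from the state obtained by feeding $\widehat Y_{-m+1},\dots,\widehat Y_0$ to $X_{-m}$. By \eqref{near},
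\[
h(X_0\mid\bY)-h(X_0\mid\bY,X_{-m})=I(X_0;X_{-m}\mid\bY)\ge I([X_0]_\eps;X_{-m}\mid\bY)\ge G(\eps)-C .
\]
It follows that
\begin{equation}
\label{upper}
\mathcal{I}(\eps)=h(X_0)-h(X_0\mid\bY)\le N\ell-G(\eps)+C\le N\ell+C .
\end{equation}

\paragraph{The upper bound under the echo state property.} For $k>n\ge m$, the chain rule gives
\[
I(X_0;Y_{[-k,0]})=\sum_{\tau=-k}^{-n}I(X_0;Y_\tau\mid Y_{[-k,\tau)})+I(X_0;Y_{(-n,0]}\mid Y_{[-k,-n]}).
\]
The inputs and records after time $-n$ are independent of $(X_{-n},Y_{[-k,-n]})$. So the last term is at most $I(X_0;Y_{(-n,0]}\mid X_{-n})$, which is at most $r\ell+C_n$ by Lemma \ref{window}.

For the other terms, put $\theta_j:=(1-\alpha)^{\lfloor j/m\rfloor}$. By Lemma \ref{erasure}, the transition kernel from $X_\tau$ to $X_0$ is a mixture in which a constant kernel has weight $1-\theta_{|\tau|}$. Convexity of mutual information in the channel and data processing yield
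\[
I(X_0;Y_\tau\mid Y_{[-k,\tau)})\le\theta_{|\tau|}\,I(X_\tau;Y_\tau\mid Y_{[-k,\tau)})\le\theta_{|\tau|}\,I(Z_\tau;Y_\tau)\le\theta_{|\tau|}(\ell+C).
\]
Letting $k\to\infty$, we get $\mathcal{I}(\eps)\le r\ell+C_n+(\ell+C)\sum_{j\ge n}\theta_j$. Divide by $\ell$, let $\eps\to0$, and then let $n\to\infty$. This gives $\limsup\mathcal{I}(\eps)/\ell\le r$.

In both cases $\mathcal{I}(\eps)$ is finite, so Proposition \ref{immse} completes the proof. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{stable}}

\noindent{\bf (i)} A contractive network has the echo state property and $\lambda_1<0$, so $\MC^*=r$. By Lemma \ref{erasure} and analyticity, $R_m(x,\cdot)$ has rank $r$ almost everywhere on $D^m$, for every $x\in K$. Restricting the inputs to a subinterval replaces $K$ by a subset, and hence leaves $r$ unchanged.

\medskip

\noindent{\bf (ii)} The vectors $\br_{-n+1},\dots,\br_0$ are the columns of the $n$-step controllability matrix from $X_{-n}$. Thus $\Gamma$ has rank $r$ almost surely, and the numbers $q_\tau:=\E[\br_\tau^\top\Gamma^+\br_\tau]$ add up to $r$.

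By contractivity, the $\br_j$ are continuous functions of the input whose norms decay geometrically in $|j|$, uniformly. The quotients $(\widehat Y_j-Z_j)/\eps$ are bounded by $|W_j|$ and tend to $W_j$ almost surely. Integrating along the segment from $\bZ$ to $\widehat\bY$ and using dominated convergence, we obtain
\[
\Delta:=\frac{\Phi^\infty(\widehat\bY)-X_0}\eps\longrightarrow\sum_{j\le0}\br_jW_j\quad\mbox{in }L^2 .
\]
For $\eta>0$, the vector $a:=(\Gamma+\eta\mathbb{I}_N)^{-1}\br_\tau$ is a bounded continuous function of the input. Estimate $Z_\tau$ by $Y_\tau-\eps\,a(\widehat\bY)^\top\Delta$, which is a function of $(X_0,\bY)$. Its mean square error, divided by $\eps^2$, tends to
\[
1-\E\big[2a^\top\br_\tau-a^\top\Gamma a\big]\le1-\E\big[\br_\tau^\top(\Gamma+\eta\mathbb{I}_N)^{-1}\br_\tau\big].
\]
Since $v(\eps)/\eps^2\to1$, letting $\eta\to0$ shows that $\liminf_{\eps\to0}\MC_\tau(\eps)\ge q_\tau$. Now
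\[
\sum_\tau|\MC_\tau(s)-q_\tau|=\MC(s)-r+2\sum_\tau(q_\tau-\MC_\tau(s))_+ .
\]
The last sum tends to zero as $s\to0$ by dominated convergence. The average of $\MC(s)-r$ tends to zero by part {\bf (i)}. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{chaos}}

A strongly controllable network is controllable, so Theorem \ref{bounds} covers the case $\lambda_1<0$. Let $\lambda_1>0$. Since $G(\eps)\ge H([X_0]_\eps\mid\bZ)$, the bounds \eqref{lower} and \eqref{upper} reduce the theorem to
\begin{equation}
\label{goal}
H([X_0]_\eps\mid\bZ)\ge(\dky-o(1))\,\ell .
\end{equation}

Let $\mu_t$ be the conditional law of $X_t$ given $\bZ$. It depends only on $(Z_s)_{s\le t}$, and $\mu_n$ is the image of $\mu_0$ under $x\mapsto\Phi^n_x(\bZ)$. The law of $M_t(\delta):=\mu_t\{y:|y-X_t|\le\delta\}$ does not depend on $t$. Define
\[
d_*:=\sup\big\{d\ge0\mid\PP\big(M_0(\delta)>\delta^d\big)\to0\mbox{ as }\delta\to0\big\}.
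\]
We have $H([X_0]_\eps\mid\bZ)\ge-\E\log M_0(\sqrt N\eps)$, so it suffices to prove that $d_*\ge\dky$.

By compactness, there is an $L\ge2$ such that on $D_N$ every $F(\cdot,z)$ is $L$-bi-Lipschitz, $\|(\partial_xF)^{\pm1}\|\le L$, and the first-order Taylor remainder in $x$ is at most $L|y-x|^2$. By induction,
\begin{equation}
\label{taylor}
|\Phi^n_y(z)-\Phi^n_x(z)-J_n(x,z)(y-x)|\le L^{3n}|y-x|^2 .
\end{equation}

\paragraph{Step 1: transversality.} We claim that for every $\eta>0$ there are a constant $C$ and Borel sets $\mathcal{G}_n\subset D_N\times D^n$, with $\liminf_n\PP((X_0,\bZ)\in\mathcal{G}_n)\ge1-\eta$, such that
\begin{equation}
\label{transversal}
\PP\big((x,\bZ)\in\mathcal{G}_n,\ |J_n(x,\bZ)w|\le t\big)\le C\Big(\frac t{|w|}\Big)^de^{-n(\varphi(d)-N\eta)}
\end{equation}
for all $n>m$, $x\in D_N$, $w\ne0$, $t>0$, and $d\in[0,N]$. This use of singular values follows Falconer \cite{Falconer}.

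By analyticity, $z\mapsto(\Phi^m_x(z),J_m(x,z))$ is a submersion almost everywhere. Hence $(\Phi^m_x(\bZ),J_m(x,\bZ))$ has a density $p_x$, which we take jointly measurable. It is carried by the bounded set $D_N\times\{\|J\|\le L^m\}$. Write $J_n=J'J_m$, where $J'$ is a function of $\Phi^m_x(\bZ)$ and $Z_{m+1},\dots,Z_n$. Let $\mathcal{G}_n$ be the set on which
\[
p_x(\Phi^m_x,J_m)\le C_0\qquad\mbox{and}\qquad\sigma_i(J')\ge e^{n(\lambda_i-\eta)}\ \mbox{ for all }i .
\]
For $C_0$ large it has the required probability, by the definition of the exponents.

We may assume that $|w|=1$. The map $J\mapsto Jw$ sends Lebesgue measure on $\{\|J\|\le L^m\}$ to a measure with bounded density and bounded support that does not depend on $w$. For fixed $J'$, the matrices $J$ in this set with $|J'Jw|\le t$ therefore have measure at most
\[
C\prod_{i=1}^N\min\{1,t/\sigma_i(J')\}\le C\prod_{i=1}^N\big(t/\sigma_i(J')\big)^{s_i},\qquad s_i:=\min\{1,(d-i+1)_+\}.
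\]
Here $\sum_is_i=d$ and $\sum_is_i\lambda_i=\varphi(d)$. Bound $p_x$ by $C_0$ and integrate first in $J$, then in the state at time $m$ and the later inputs. This gives \eqref{transversal}.

\paragraph{Step 2: $d_*>0$.} We combine standard arguments for random matrix products \cite{FK} and two-point motions \cite{BS}.

First, $\pi$ is the only invariant law carried by $K$. Let $\pi'$ be an ergodic one and let $x\in{\rm supp}\,\pi'$. By controllability and the implicit function theorem, the $m$-step transition laws from all the states near $x$ dominate a common non-zero measure. Both $\pi$ and $\pi'$ charge every neighborhood of $x$. So they are not mutually singular and, being ergodic, they coincide.

Next, there is an $n_0$ such that
\begin{equation}
\label{expand}
\E\log|J_{n_0}(x,\bZ)w|\ge1\qquad\mbox{for all }x\in K,\ |w|=1 .
\end{equation}
To see this, consider the Feller chain $(x,w)\mapsto(F(x,Z_1),J_1w/|J_1w|)$ on the product of $K$ and the unit sphere, and the continuous function $f(x,w):=\E\log|J_1(x,\bZ)w|$. Suppose that \eqref{expand} fails for every $n_0=n$ at some $(x_n,w_n)$. Average the first $n$ laws of the chain started at $(x_n,w_n)$. These averages accumulate at an invariant law $\rho$ with $\int f\,d\rho\le0$, whose first marginal must be $\pi$.

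Now draw $(x,w)$ from $\rho$, independently of the inputs. Applying \eqref{transversal} with $d=1$, $t=e^{n\lambda_1/2}$, and arbitrarily small $\eta$, we see that $|J_nw|>e^{n\lambda_1/2}$ with probability tending to one. Since $n^{-1}\log|J_nw|$ is bounded and has mean $\int f\,d\rho$, we get $\int f\,d\rho\ge\lambda_1/2$. This contradiction proves \eqref{expand}.

For $x\ne y$ in $K$, the logarithm of $|\Phi^{n_0}_x(\bZ)-\Phi^{n_0}_y(\bZ)|/|x-y|$ is bounded in absolute value by $n_0\log L$. By \eqref{taylor} and \eqref{expand}, its mean is at least $1/2$ when $|x-y|$ is small. Use $e^{-t}\le1-t+t^2$, for $|t|\le1$, on close pairs and the bi-Lipschitz bound on the others. We obtain $s>0$ and $\theta<1$ such that $V(x,y):=|x-y|^{-s}$ satisfies
\[
\E\,V\big(\Phi^{n_0}_x(\bZ),\Phi^{n_0}_y(\bZ)\big)\le\theta V(x,y)+C\qquad\mbox{for all }x\ne y\mbox{ in }K.
\]
The conditional law $\mu^{(n)}$ of $X_0$ given $Z_{(-n,0]}$ is the image of $\pi$ under the corresponding $n$-step map. By martingale convergence, $\mu^{(n)}\to\mu_0$ weakly, almost surely. Also $\pi$ has a density, so $V$ is finite $\pi\otimes\pi$-almost everywhere. Iterating the last inequality and using bounded convergence, for every $T>0$,
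\[
\E\iint\min\{V,T\}\,d\mu_0\,d\mu_0\le\lim_{k\to\infty}\iint\min\Big\{\theta^kV+\frac C{1-\theta},\,T\Big\}\,d\pi\,d\pi\le\frac C{1-\theta}.
\]
Hence $\E M_0(\delta)=O(\delta^s)$, and Markov's inequality gives $d_*\ge s$.

\paragraph{Step 3: an exponent in $(0,\dky)$ can be improved.} Suppose that $d_*<\dky$. The function $\varphi$ is concave, has slope $\lambda_1>0$ at zero, and satisfies $\varphi(\dky)\ge0$. By Step 2, $\varphi(d_*)>0$.

Put $\beta:=5\log L$ and $n:=\lfloor\beta^{-1}\log(1/\delta)\rfloor$, so that $L^{5n}\delta\le1$. If $|\Phi^n_y(\bZ)-X_n|\le\delta$, then $|y-X_0|\le L^n\delta$, and the remainder in \eqref{taylor} is at most $\delta$. Consequently,
\begin{equation}
\label{ellipsoid}
M_n(\delta)\le\mu_0\{y:|J_n(X_0,\bZ)(y-X_0)|\le2\delta\}.
\end{equation}

Fix $d\in(0,d_*)$, an integer $k$, and $\eta>0$. Let $\mathcal{E}_\delta$ be the event that $M_0(\delta^{j/k})\le\delta^{jd/k}$ for $j=1,\dots,2k$. It belongs to $\mathcal{F}_0:=\sigma(X_0,(Z_t)_{t\le0})$, and its probability tends to one. On this event, a decomposition into annuli gives
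\[
\int_{|y-X_0|>\delta^2}|y-X_0|^{-d}\,d\mu_0(y)\le\delta^{-d/k}+\sum_{j=1}^{2k-1}\delta^{-(j+1)d/k}M_0(\delta^{j/k})\le2k\,\delta^{-d/k}.
\]
The remaining ball has mass $M_0(\delta^2)\le\delta^{2d}\le\delta^de^{-n\varphi(d)}$, because $\varphi(d)\le d\log L$.

The inputs $Z_1,\dots,Z_n$ are independent of $\mathcal{F}_0$. We can therefore apply \eqref{transversal} with $w=y-X_0$ and $t=2\delta$, and integrate against $\mu_0$. By \eqref{ellipsoid}, on $\mathcal{E}_\delta$,
\[
\E\big[M_n(\delta)\,\mathbf{1}_{\mathcal{G}_n}(X_0,\bZ)\mid\mathcal{F}_0\big]\le C\,\delta^{\,d-d/k+(\varphi(d)-N\eta)/\beta},
\]
with $C$ independent of $\delta$. For $d$ close to $d_*$, $k$ large, and all small $\eta$, the exponent exceeds $d_1:=d_*+\varphi(d_*)/(2\beta)$. Markov's inequality and stationarity then give
\[
\limsup_{\delta\to0}\PP\big(M_0(\delta)>\delta^{d_1}\big)\le\eta .
\]
As $\eta$ is arbitrarily small, $d_*\ge d_1>d_*$, which is absurd. This proves \eqref{goal}. \quad$\blacksquare$

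\subsection{Proof of Theorem \ref{tanh}}

Since $A$ is invertible, each $F(\cdot,z)$ is a diffeomorphism from $\R^N$ onto $(-1,1)^N$. Consider the lifted system
\[
(x,J)\longmapsto\big(F(x,z),\,\partial_xF(x,z)J\big)\qquad\mbox{on }\R^N\times GL_N(\R).
\]
Its maps are diffeomorphisms onto open sets. Fix an initial point $(x,\mathbb{I}_N)$, and let $k$ be the largest rank of $z\mapsto(\Phi^n_x(z),J_n(x,z))$ over all $n$ and $z\in D^n$. It suffices to show that $k=N+N^2$. Indeed, full rank persists when inputs are appended and when $x$ is perturbed, so compactness then gives a common $m$.

\paragraph{Reduction to a Lie algebra.} We use the method of Jakubczyk and Sontag \cite{JS}. The rank $k$ is attained at an interior word. By the constant rank theorem, a neighborhood of that word is mapped submersively onto a $k$-dimensional submanifold $S$. Fix $z_1,z_2,z_3$ in the interior of $D$ and define vector fields on $\R^N$ by
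\[
V_j(y):=J_j(y,z_1,\dots,z_j)^{-1}\,\partial_{z_j}\Phi^j_y(z_1,\dots,z_j),\qquad j=1,2,3 .
\]
The same construction for the lifted system gives their natural lifts $\widehat V_j(y,J)=(V_j(y),\partial_yV_j(y)J)$.

Feeding $z_1,\dots,z_j$ to the points of $S$ is a map of rank $k$. By maximality of $k$, letting $z_j$ vary as well does not increase this rank. This says that $\widehat V_j$ is tangent to $S$. Lifting preserves brackets, and brackets of fields tangent to $S$ are tangent to $S$. Hence $\widehat V$ is tangent to $S$ for every $V$ in the Lie algebra $\mathfrak g$ generated by $V_1,V_2,V_3$. It remains to prove that, at any given point, the fields in $\mathfrak g$ realize all values and all first derivatives.

\paragraph{Isolating the neurons.} Let $b:=A^{-1}\bC$. In the coordinates $u:=Ay+\bC z_1+\zeta$,
\[
V_1=\sum_ic_i\,\partial_{u_i},\qquad V_2=\sum_ib_i\cosh^2(u_i)\,\partial_{u_i}=\frac14\sum_ib_i\big(e^{2u_i}+2+e^{-2u_i}\big)\partial_{u_i}.
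\]
The operator $[V_1,\cdot\,]$ annihilates constant fields and multiplies $e^{\pm2u_i}\partial_{u_i}$ by $\pm2c_i$. These $2N$ eigenvalues are distinct and non-zero by hypothesis {\bf (i)}, a condition familiar from the accessibility theory of neural networks \cite{AD}. Since all the $b_i$ are non-zero, applying suitable polynomials in $[V_1,\cdot\,]$ to $V_2$ shows that each field $e^{\pm2u_i}\partial_{u_i}$ lies in $\mathfrak g$. So does $[e^{-2u_i}\partial_{u_i},e^{2u_i}\partial_{u_i}]=4\partial_{u_i}$. Thus all values are realized.

\paragraph{Coupling the neurons.} Fix a point $u^0$. The linear parts of the fields in $\mathfrak g$ that vanish at $u^0$ form a Lie algebra $\mathfrak l\subset\mathbb{M}_N$. The fields $(e^{2(u_i-u_i^0)}-1)\partial_{u_i}$ show that $\mathfrak l$ contains the diagonal matrix units $E_{ii}$.

In the coordinates $u':=A\tanh(u)+\bC z_2+\zeta$, the pair $(V_2,V_3)$ has the form that $(V_1,V_2)$ has in the coordinates $u$. So $\mathfrak g$ also contains a field that vanishes at the given point and has linear part $E_{11}$ in the coordinates $u'$. With $T:={\rm diag}(\tanh'(u_i^0))$, this means that $\mathfrak l$ contains
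\[
Q:=T^{-1}A^{-1}E_{11}AT,\qquad Q_{ij}=T_{ii}^{-1}(A^{-1})_{i1}A_{1j}T_{jj}.
\]
No entry of $Q$ vanishes, by hypothesis {\bf (ii)}. For $i\ne j$, we have $[E_{ii},[E_{jj},Q]]=-Q_{ij}E_{ij}-Q_{ji}E_{ji}$. One more bracket with $E_{ii}$ changes the sign of the second term only. Hence $E_{ij}\in\mathfrak l$, so $\mathfrak l=\mathbb{M}_N$ and $k=N+N^2$. The capacity formula follows from Theorem \ref{chaos}. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{bits}}

The lower bound follows from \eqref{lower}, since $I([X_0]_\eps;\bZ)\ge I([X_0]_\eps;\bY)$. If $\lambda_1<0$, then
\[
I([X_0]_\eps;\bZ)\le H([X_0]_\eps)\le\mathcal{I}(\eps)+G(\eps)\le(r+o(1))\ell
\]
by the proof of Theorem \ref{bounds}. If $\lambda_1>0$, combine $H([X_0]_\eps)\le N\ell+C$ with \eqref{goal}. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{torus}}

Let $a\ge2$ be an integer, let $\lambda>1$ solve $\lambda=a+1/\lambda$, and let $0<\rho<1$. The matrix $A=\left(\begin{smallmatrix}a&1\\1&0\end{smallmatrix}\right)$ is an automorphism of the torus $\R^2/\mathbb{Z}^2$, with eigenvalues $\lambda$ and $-1/\lambda$. The vector $\mathbf e:=(1,1/\lambda)^\top$ satisfies $A\mathbf e=\lambda\mathbf e$. Define
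\[
F(x,z):=Ax+g(ax_1+x_2-z)\,\mathbf e\ \ {\rm mod}\ \mathbb{Z}^2,\qquad g(s):=-\frac1\pi\arg\big(1+\rho e^{2\pi is}\big).
\]
We embed the torus in $\mathbb{C}^2=\R^4$ as a product of circles and extend $F$ to a neighborhood by radial projection. This adds two exponents equal to $-\infty$. We have $|g|<1/2$ and
\begin{equation}
\label{mobius}
e^{2\pi i(s+g(s))}=\frac{e^{2\pi is}+\rho}{1+\rho e^{2\pi is}},\qquad 1+g'(s)=\frac{1-\rho^2}{|1+\rho e^{2\pi is}|^2}.
\end{equation}

The variables $S_t:=(AX_{t-1})_1-Z_t$ mod $1$ are uniform and independent of the past, and $X_t=AX_{t-1}+g(S_t)\mathbf e$. Haar measure is therefore invariant. It is ergodic, because the transition operator sends the character with frequency $k\in\mathbb{Z}^2$ to a multiple of the one with frequency $Ak$, and all non-zero frequencies have infinite orbits.

The derivative $\partial_zF$ is a multiple of $\mathbf e$, and $\partial_xF\,\mathbf e=\lambda(1+g')\mathbf e$. Hence $r=1$ and the Jacobians are triangular in a fixed basis. By \eqref{mobius}, the two exponents on the torus are $\log(\lambda(1-\rho^2))$ and $-\log\lambda$.

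Iterating the state equation gives
\[
A^{-n}X_0=X_{-n}+\sum_{j=1}^n\lambda^{-j}g(S_{-n+j})\,\mathbf e\ \ {\rm mod}\ \mathbb{Z}^2 .
\]
Moreover, $(X_{-n})_1=Z_{-n}+S_{-n}+g(S_{-n})$ mod $1$. So $(A^{-n}X_0)_1$ differs from $Z_{-n}$, modulo one, by at most
\[
{\rm dist}\big(S_{-n}+g(S_{-n}),\mathbb{Z}\big)+\frac1{2(\lambda-1)}.
\]
The law of the first term does not depend on $n$, and by \eqref{mobius} this term tends to zero in probability as $\rho\to1$. Also, $Z_{-n}$ is within $t$ of an endpoint of $[0,1]$ with probability at most $2t$. Choose first $a$ large and then $\rho$ close to one. Then $\lambda_1<0$, and the fractional part of $(A^{-n}X_0)_1$ estimates $Z_{-n}$ with mean square error below $\eta$, for all $n$. The last assertion follows from $\MC_\tau(\eps)\ge1-\eta/v(\eps)$. \quad$\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem{AD} F. Albertini and P. Dai Pra. Forward accessibility for recurrent neural networks. {\it IEEE Trans. Automat. Control} 40 (1995).
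\bibitem{BGO} G. Ballarin, L. Grigoryeva, and J.-P. Ortega. Memory capacity of nonlinear recurrent networks: Is it informative? arXiv:2502.04832 (2025).
\bibitem{BS} P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. {\it Probab. Theory Related Fields} 80 (1988).
\bibitem{BN} N. Bertschinger and T. Natschl\"ager. Real-time computation at the edge of chaos in recurrent neural networks. {\it Neural Comput.} 16 (2004).
\bibitem{BM} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. {\it Publ. Math. IH\'ES} 67 (1988).
\bibitem{BFS} F. Boussama, F. Fuchs, and R. Stelzer. Stationarity and geometric ergodicity of BEKK multivariate GARCH models. {\it Stochastic Process. Appl.} 121 (2011).
\bibitem{Dambre} J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar. Information processing capacity of dynamical systems. {\it Sci. Rep.} 2 (2012).
\bibitem{DO} A. Douady and J. Oesterl\'e. Dimension de Hausdorff des attracteurs. {\it C. R. Acad. Sci. Paris} 290 (1980).
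\bibitem{EWA} R. Engelken, F. Wolf, and L. F. Abbott. Lyapunov spectra of chaotic recurrent neural networks. {\it Phys. Rev. Research} 5 (2023).
\bibitem{Falconer} K. Falconer. The Hausdorff dimension of self-affine fractals. {\it Math. Proc. Cambridge Philos. Soc.} 103 (1988).
\bibitem{FK} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. {\it Israel J. Math.} 46 (1983).
\bibitem{GGO} L. Gonon, L. Grigoryeva, and J.-P. Ortega. Memory and forecasting capacities of nonlinear recurrent networks. {\it Physica D} 414 (2020). arXiv:2004.11234.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{HSW} K. Hornik, M. Stinchcombe, and H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. {\it Neural Networks} 3 (1990).
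\bibitem{IY} M. Inubushi and K. Yoshimura. Reservoir computing beyond memory-nonlinearity trade-off. {\it Sci. Rep.} 7 (2017).
\bibitem{Jaeger} H. Jaeger. Short term memory in echo state networks. GMD Report 152 (2002).
\bibitem{JS} B. Jakubczyk and E. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. {\it SIAM J. Control Optim.} 28 (1990).
\bibitem{KY} J. Kaplan and J. Yorke. Chaotic behavior of multidimensional difference equations. In {\it Lecture Notes in Mathematics} 730, Springer (1979).
\bibitem{Kifer} Y. Kifer. {\it Ergodic Theory of Random Transformations}. Birkh\"auser (1986).
\bibitem{L} F. Ledrappier. Some relations between dimension and Lyapounov exponents. {\it Comm. Math. Phys.} 81 (1981).
\bibitem{LY} F. Ledrappier and L.-S. Young. Dimension formula for random transformations. {\it Comm. Math. Phys.} 117 (1988).
\bibitem{Mokkadem} A. Mokkadem. Propri\'et\'es de m\'elange des processus autor\'egressifs polynomiaux. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 26 (1990).
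\bibitem{Polloreno} A. M. Polloreno. Innovation capacity of dynamical learning systems. arXiv:2601.07257 (2026).
\bibitem{SGH} J. Schuecker, S. Goedeke, and M. Helias. Optimal sequence memory in driven random networks. {\it Phys. Rev. X} 8 (2018).
\bibitem{Takasu} S. Takasu and T. Aoyagi. Neuronal correlations shape the scaling behavior of memory capacity and nonlinear computational capability of reservoir recurrent neural networks. arXiv:2504.19657 (2025).
\bibitem{TA} T. Toyoizumi and L. F. Abbott. Beyond the edge of chaos: amplification and temporal integration by recurrent networks in the chaotic regime. {\it Phys. Rev. E} 84 (2011).
\bibitem{WV} Y. Wu and S. Verd\'u. MMSE dimension. {\it IEEE Trans. Inform. Theory} 57 (2011).
\end{thebibliography}

\end{document}
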